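# The shattered phase of the multi-state perceptron has width inversely proportional to the mean synaptic weight

Claude

*Autonomous unpublished manuscript*

**Abstract.** A perceptron with weights in $\{0,\dots,L\}$ stores random binary patterns up to a critical load $\alpha_c$. Replica calculations by Baldassi, Gerace, Lucibello, Saglietti and Zecchina indicate that its dense regions of solutions break apart at a smaller load $\alpha_U$, and that $\alpha_U/\alpha_c$ approaches one as the precision grows. We determine the rate. We define $\alpha_U$ as the load at which the maximal local entropy ceases to be positive at all short distances. At any fixed coding rate, we prove that $1-\alpha_U/\alpha_c$ is of exact order $1/A$, where $A$ is the mean weight imposed by the firing threshold. The constants do not depend on $L$, provided that $A$ stays away from $0$ and $A/L$ stays away from $1$. Large-size limits are taken along any subsequence on which the capacity converges. The main step is the lower bound: throughout a window of width $c/A$ below capacity, a fixed interval of distances contains no pair of solutions. In particular, $1-\alpha_U/\alpha_c\ge c/L$ at the optimal threshold. For large $A$, no learner that receives the patterns one at a time and keeps them stored by small updates can cross this window.

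## I. Introduction

Synapses, in the brain or on a chip, have a limited number of distinguishable states. Adding states increases the number of associations that a neuron can store. It also changes the geometry of the configurations that store them, and this geometry matters for learning. To judge the value of precision, one needs to quantify both effects.

Baldassi et al. [1] studied both for a perceptron with non-negative integer weights and biased binary patterns, building on the capacity calculations of [2] and on the local entropy method of [3]. In their picture, rare dense regions of solutions extend over a continuous range of distances up to a load $\alpha_U$, and fragment beyond it. They found $\alpha_U>0.9\,\alpha_c$ in every case they computed, and expected the ratio to tend to one with the number of states. Their calculation is non-rigorous, covers only a few states, and gives no rate. It leaves open that the fragmented phase closes very quickly, or disappears at some finite precision.

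Most rigorous work concerns binary weights. For the symmetric perceptron, typical solutions are isolated [4,5], rare connected clusters exist [5], and there are forbidden overlaps below capacity [6]. Overlap gaps are also known for the asymmetric model at large negative margin [7], and its local entropy transition has been re-estimated numerically [8]. Two recent results are closest to ours. Gong and Li [9] proved that typical solutions of the asymmetric binary perceptron are isolated at every load. Altschuler, Ascoli and Perkins [10] proved that typical integer points of a symmetric random polytope are isolated near the feasibility threshold. Neither gives the width of a phase in which *all* solutions are fragmented, as a function of the precision.

Here we show that this width is of order $1/A$, where $A$ is the mean weight in units of one synaptic step. The assumptions and the definition of $\alpha_U$ are in Sec. II. The upper bound follows from discrepancy rounding, in the spirit of [11,7]. The lower bound is the new part, and its difficulty is uniformity in $A$. The method of [9] uses the probability that a fresh pattern separates two configurations at distance $D$. That probability is of order $\sqrt D/A$, whereas the number of candidate neighbours does not decrease with $A$. We recover the missing factor from linear programming duality. We must also show that each pattern costs only $O(A)$ in entropy near capacity. For this we prove an estimate on the Parisi diffusion that holds for every pattern of replica symmetry breaking.

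Section II defines the model and states the theorem. Section III treats the capacity and the entropy. Section IV proves the theorem, and Sec. V applies it to incremental learning. The longer proofs are in the Appendices.

## II. Model

A configuration is a vector $W\in\{0,\dots,L\}^N$. There are $M=\lfloor\alpha N\rfloor$ patterns, with inputs $\xi_i^\mu\in\{0,1\}$ and labels $s^\mu\in\{-1,1\}$. All these variables are independent and equal to $1$ with probability $f\in(0,1)$. A *solution* is a configuration such that $\xi^\mu\cdot W>\theta N$ exactly when $s^\mu=1$. This is the model of [1].

Set $A=\theta/f$, and define the stabilities

$$
\lambda^\mu(W)=s^\mu\big(g^\mu\cdot W+b(W)\big),\qquad
g_i^\mu=\frac{\xi_i^\mu-f}{\sqrt{Nf(1-f)}},\qquad
b(W)=\frac{f\,(\sum_iW_i-AN)}{\sqrt{Nf(1-f)}} .
$$

Solutions have non-negative stabilities, and any configuration with positive stabilities is a solution. We call $b(W)$ the bias. We assume throughout that, for a fixed $a\in(0,1/2]$,

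$$
a\le A\le(1-a)L. \tag{1}
$$

Section IV C shows that this range includes the optimal threshold when $a$ is small enough.

Let $M_c(N)$ be the largest number of patterns for which a solution exists with probability at least $1/2$. We work along any sequence of sizes on which $M_c(N)/N$ converges, and call the limit $\alpha_c$. "Whp" means with probability tending to one along this sequence, all other parameters being fixed. The symbols $o$ and $O$ refer to the same limit in the proofs. Positive constants $c,C,c_1,\dots$ depend only on $f$ and $a$ unless stated otherwise.

As in [1], the distance and the local entropy are

$$
d(W,W')=\frac{\|W-W'\|^2}{4N},\qquad
\mathcal S(\tilde W,D)=\frac1N\log\#\{W\text{ solution}:\|W-\tilde W\|^2=\lfloor4DN\rfloor\}.
$$

We define $\alpha_U$ as the supremum of the loads at which, for each $D\in(0,1/4)$, the maximum of $\mathcal S(\tilde W,D)$ over solutions $\tilde W$ is whp bounded away from zero. We set $\alpha_U=0$ if there is no such load. This formalizes the appearance of a gap in the local entropy curve.

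Call a solution *dense* if, for every $n\le N$, at least $\binom Nn$ solutions lie at distance $n/(4N)$ from it. To leading order as $D\to0$, its local entropy equals that of the unconstrained space.

**Theorem 1.** *Fix $f$ and $a$. There are constants $D_0\in(0,1/4)$ and $C$, and for each $D_1\in(0,D_0)$ a constant $c(D_1)>0$, such that the following holds for all $L\ge1$ and all $A$ satisfying (1).*

*(i) If $\alpha>\alpha_c-c(D_1)/A$, then whp no two solutions have distance in $[D_1,D_0]$.*

*(ii) If $0<\alpha<\alpha_c-C/A$, then whp there is a dense solution $\tilde W$. Moreover, for every solution $W$ and every $t\in[0,1/2]$, some coordinatewise rounding of $(1-t)\tilde W+tW$ is a dense solution.*

*Consequently,*

$$
\frac cA\le1-\frac{\alpha_U}{\alpha_c}\le\frac{C}{A}. \tag{2}
$$

For $D_1\le D_0/4$, part (i) splits the whole solution set into clusters of diameter less than $D_1$, at mutual distance greater than $D_0$. We call this phase *shattered*.

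The proofs also use the *Gaussian model*, in which the $g_i^\mu$ are independent $\mathcal N(0,1/N)$ variables. In both models the matrix $(g^\mu_i)$ has bounded operator norm whp. Since both labels have positive frequency, any configuration with almost all stabilities above $-1$ has bias $O(1)$. Solutions therefore have mean weight $A+O(N^{-1/2})$.

## III. Equilibrium analysis

### A. Critical capacity and the continuous relaxation

Let $\mathcal B=\{U\in[0,L]^N:\sum_iU_i=AN\}$, and write $\lambda^\mu(U,b)=s^\mu(g^\mu\cdot U+b)$ when the bias is a free variable. A point of bounded bias can be moved into $\mathcal B$ by a displacement of Euclidean length $O(1)$ towards a corner of the box. Conversely, a point of $\mathcal B$ can be given any bounded bias in this way. Such moves change the vector $(g^\mu\cdot U)_\mu$ by $O(1)$ in norm, so we can pass freely between the two descriptions.

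The Gardner capacity [12,13] of the relaxed problem at margin $K\ge0$ is

$$
\alpha_*(K)=\sup_{u,b}\frac{(\mathbb E\,Zu(Z))_+^2}{G(K)},\qquad
G(K)=\mathbb E\Big(K-sb-Z\sqrt{\mathbb Eu(Z)^2}\Big)_+^2 . \tag{3}
$$

Here $Z$ is a standard Gaussian, $s$ is an independent label, $b\in\mathbb R$, and $u:\mathbb R\to[0,L]$ satisfies $\mathbb Eu(Z)=A$.

**Lemma 1** (Appendix A).

*(a) We have $\alpha_*(0)\le C$. For $0\le K\le K'\le K_{\max}$, with constants that also depend on $K_{\max}$,*

$$
\alpha_*(K')\ge c,\qquad c\,\frac{K'-K}A\le\alpha_*(K)-\alpha_*(K')\le C\,\frac{K'-K}A .
$$

*If $A>2/a$, restricting $u$ to $[2,L-2]$ lowers $\alpha_*(K)$ by at most $C/A$.*

*(b) In the Gaussian model with $\alpha<\alpha_*(K)$, there is a $b$ such that whp some $U\in\mathcal B$ has $\sum_\mu(K-\lambda^\mu(U,b))_+^2=o(N)$. The same holds for the box $[2,L-2]^N$, with its own capacity.*

*(c) In the Gaussian model with $\alpha>\alpha_*(K)$, there is an $\eta>0$ such that whp every $(U,b)\in\mathcal B\times\mathbb R$ has more than $\eta N$ stabilities below $K-\eta$.*

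Fix a constant $\alpha_1\ge\alpha_*(0)+1$. We only need $M\le\alpha_1N$. Three tools connect the relaxation to the discrete model.

**Lemma 2** (universality; Appendix B). *Let $\ell$ be Lipschitz, and let $\mathcal P$ be a deterministic nonempty set of pairs of points of $[0,L]^N$. When the inputs are replaced by Gaussians and the labels are kept,*

$$
\inf_{(U,U')\in\mathcal P}\sum_\mu\big[\ell(\lambda^\mu(U))+\ell(\lambda^\mu(U'))\big]
$$

*changes by $o(N)$ in probability.*

**Lemma 3** (rounding). *There is a constant $K_0$ such that, for any binary inputs, each of the following can be done while changing the bias and every stability by at most $K_0$: rounding each coordinate of a real vector up or down; adding $\pm1$ to each coordinate in a prescribed set.*

*Proof.* Adjoin a row of ones to the input matrix. By Spencer's theorem [14], every set of its columns has a signing with all row sums at most $C\sqrt N$ in modulus. Linear discrepancy is at most twice hereditary discrepancy [15], which gives the rounding. ∎

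**Lemma 4** (removing errors; Appendix B). *Let $S_0$ be a deterministic set of configurations with bias $O(1)$. Let an error mean either a misclassification, or a stability below a fixed $K\ge0$. For every $\delta>0$ there is an $\eta>0$ such that the following holds whp. If some element of $S_0$ makes at most $\eta N$ errors on the first $M$ patterns, then some element of $S_0$ makes none on the first $M-\delta N$.*

Lemma 4 plays the role of the sharp threshold arguments of [16–18]. Put $\alpha_-=\alpha_*(K_0+3)$ and

$$
\mathcal W=\{W\in\{0,\dots,L\}^N:\ \|W\|^2/N+b(W)^2\le C_0^2A^2\}.
$$

**Proposition 5.** *We have $c\le\alpha_-\le\alpha_c-c/A$ and $\alpha_*(0)-C/A\le\alpha_c\le\alpha_*(0)$. For a suitable $C_0$, whp every solution at a load $\alpha\ge\alpha_-$ belongs to $\mathcal W$. Solutions exist whp when $\alpha<\alpha_c$.*

*Proof.* Let $\alpha<\alpha_*(K_0+2)$. Lemmas 1(b), 2 and 3 give a configuration of bounded bias with only $o(N)$ stabilities below $1$. Lemma 4 then gives $\alpha_c\ge\alpha_*(K_0+2)$. Lemmas 1(c) and 2 give $\alpha_c\le\alpha_*(0)$. The inequalities now follow from Lemma 1(a). The statement about $\mathcal W$ is proved in Appendix A.

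Finally, the least number of misclassifications over $\mathcal W$ changes by at most one when a pattern is replaced. At $M_c(N)$ it vanishes with probability at least $1/2-o(1)$, so it is $o(N)$ whp by McDiarmid's inequality. Apply Lemma 4. ∎

### B. Many stabilities are of the order of one synaptic step

A random pattern has stability of order $A$. Near capacity, however, a positive fraction of the stored patterns have stability of order one. To state this, we use the energy

$$
E_\Delta(W)=\sum_\mu\lambda^\mu(W)_-,\qquad y_-=\max(-y,0).
$$

Up to normalization, this is the energy used for simulated annealing in [1].

**Lemma 6** (Appendix C). *There are constants $c_1$ and $C_1\ge1$ with the following property. For each $\alpha\in(\alpha_-,\alpha_1]$ there is an $\eta>0$ such that, in the Gaussian model with $\lfloor\alpha N\rfloor\le M\le\alpha_1N$, the following hold whp for all $W,W'\in\mathcal W$ of energy at most $\eta N$.*

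*(a) At least $c_1N$ patterns have both $|\lambda^\mu(W)|\le C_1$ and $|\lambda^\mu(W')|\le C_1$.*

*(b) Fix $\delta,r\in(0,1)$. If $b(W)=b(W')$ and $\|W-W'\|^2\ge r^2N$, then fewer than $\delta N$ patterns have $|\lambda^\mu(W)-\lambda^\mu(W')|\le\epsilon$. Here $\epsilon>0$ depends only on $\delta,r,f,a$.*

### C. The entropy vanishes on the scale $1/A$

Let $\mathcal Z=\sum_{W\in\mathcal W}e^{-\beta E_\Delta(W)}$.

**Proposition 7** (Appendix D). *For every $\phi_0>0$ there is a $\kappa>0$, depending only on $\phi_0,f,a$, with the following property. If $\alpha_c-\kappa/A<\alpha<\alpha_c$ and $\beta$ is large enough, then $\mathcal Z\le e^{3\phi_0N}$ whp in the Gaussian model.*

The required $\beta$ may depend on all the parameters. What matters is that $\kappa$ is independent of $L$ and $A$. This excludes an entropy that drops abruptly to zero on the scale $1/A$.

## IV. Large deviations analysis

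### A. Close pairs disappear below capacity

We prove Theorem 1(i) by showing that configurations with a close partner have Gibbs probability smaller than $1/\mathcal Z$. Using the monotonicity of $1/\mathcal Z$, and exchanging the two members of a pair, are ideas of Gong and Li [9]. We apply the monotonicity to a continuous shift of each pattern, after conditioning on the patterns supplied by Lemma 6(a).

It suffices to treat $\alpha_-<\alpha<\alpha_c$, since adding patterns only removes solutions. We begin in the Gaussian model.

*Step 1: small stabilities are likely.* Write $s^\mu g^\mu=z_\mu\mathbf 1/N+\hat g^\mu$, where $z_\mu$ is a standard Gaussian and $\hat g^\mu\perp\mathbf 1$. All weights are non-negative, so $\mathcal Z$ is non-decreasing in each $z_\mu$.

Draw $W$ from the Gibbs measure, and condition on $W$, on the labels and on the vectors $\hat g^\mu$. Then

$$
\lambda^\mu(W)=\bar W\,(z_\mu-z_\mu^0),\qquad \bar W=N^{-1}\textstyle\sum_iW_i\ge a/2,
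$$

where the numbers $z_\mu^0$ are fixed by the conditioning. The conditional density of $z$ is proportional to

$$
\frac1{\mathcal Z(z)}\prod_\mu e^{-z_\mu^2/2-\beta\lambda^\mu(W)_-}. \tag{4}
$$

For a large constant $C_2$, let

$$
T(W)=\{\mu:\ |z_\mu^0|\le C_2,\ \lambda^\mu(W)\le C_1\}.
$$

Condition also on $T(W)$. Fix $\mu\in T(W)$ and all other coordinates of $z$. By (4), the density of $\lambda^\mu(W)$ on $[0,C_1]$ is a non-increasing function times a Gaussian factor that varies by a bounded ratio. Hence

$$
\mathbb P\big(\lambda^\mu(W)\le t\ \big|\ \text{all of the above}\big)\ge c_2t,\qquad0\le t\le1. \tag{5}
$$

Any mass at negative stabilities only helps. The indicators of these events, for $\mu\in T(W)$, therefore dominate independent Bernoulli variables of mean $c_2t$.

*Step 2: exceptional configurations are rare.* For small $x>0$, let $\mathcal V_x$ be the set of differences $v$ of elements of $\mathcal W$ with $xN\le\|v\|^2\le2xN$. Integer vectors satisfy $\|v\|_1\le\|v\|^2$, so

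$$
|\mathcal V_x|\le e^{CNx\log(1/x)}, \tag{6}
$$

independently of $L$. Define

$$
d_\mu(v)=\hat g^\mu\cdot v+s^\mu\big(b(W+v)-b(W)\big).
$$

This is linear in $v$ and depends on neither $W$ nor $z$. Since $\sum_iv_i=O(\sqrt N)$, whp it equals $\lambda^\mu(W+v)-\lambda^\mu(W)$ up to a uniform $o(1)$.

Put $t=c_3\sqrt x$. Given the label, $d_\mu(v)$ is Gaussian with variance at least $x/2$, so $\mathbb P(|d_\mu(v)|\le2t)\le Cc_3$. Take $c_3$ and then $x$ small. Chernoff's bound and (6) show that whp

$$
\#\{\mu:|d_\mu(v)|\le2t\}\le c_1N/4\quad\text{for all }v\in\mathcal V_x. \tag{7}
$$

Call $W$ *exceptional* if, for some $v\in\mathcal V_x$, the set $J=\{\mu\in T(W):d_\mu(v)<-2t\}$ has at least $c_1N/4$ elements, of which at most $c_1c_2tN/8$ satisfy $\lambda^\mu(W)\le t$. The set $J$ is fixed by the conditioning of Step 1. By (5), (6) and Chernoff's bound,

$$
\mathbb E\Big[\frac1{\mathcal Z}\sum_{W\text{ exceptional}}e^{-\beta E_\Delta(W)}\Big]
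\le e^{CNx\log(1/x)-cN\sqrt x}\le e^{-c_4N\sqrt x}. \tag{8}
$$

We choose $D_0$ so that (7) and (8) hold for all $x\le4D_0$.

Given $D_1$, put $\phi_0=c_4\sqrt{D_1}/5$. Take $c(D_1)$ no larger than the $\kappa$ of Proposition 7, and small enough that $\alpha_c-c(D_1)/A\ge\alpha_-$. Fix $\beta$ as in that proposition, and let $\eta\le\phi_0/\beta$. For $4D_1\le x\le4D_0$, Markov's inequality and (8) bound the probability of an exceptional $W$ with $E_\Delta(W)\le\eta N$ by

$$
e^{(4\phi_0-c_4\sqrt x)N}+o(1)\longrightarrow0 .
$$

*Step 3: a close pair contains an exceptional configuration.* Decrease $\eta$ so that Lemma 6 applies and $2\eta/t\le c_1c_2t/8$. Suppose that $W$ and $W'=W+v$ belong to $\mathcal W$, that both have energy at most $\eta N$, and that $v\in\mathcal V_x$.

Start from the $c_1N$ patterns of Lemma 6(a). Discard those with $|z_\mu|>C_2-2C_1/a$. For large $C_2$ there are whp at most $c_1N/4$ of them. Discard also those counted in (7). At least $c_1N/2$ patterns remain, all in $T(W)\cap T(W')$. After exchanging $W$ and $W'$ if necessary, at least half of them have $d_\mu(v)<-2t$.

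Each $\mu\in J$ with $\lambda^\mu(W)\le t$ contributes at least $t/2$ to $E_\Delta(W')$. There are thus at most $2\eta N/t$ such patterns, and $W$ is exceptional.

Finitely many values of $x$ cover the distances in $[D_1,D_0]$. Hence whp every pair in $\mathcal W$ at such a distance has $E_\Delta(W)+E_\Delta(W')>\eta N$. By Lemma 2 the same holds for binary inputs, with $\eta/2$ in place of $\eta$. Solutions have zero energy and lie in $\mathcal W$, so Theorem 1(i) follows. ∎

### B. Dense regions below the window

We now prove Theorem 1(ii). We may assume $A>2/a$, since otherwise the statement is empty for large $C$.

Apply Lemma 1(a,b) with the box $[2,L-2]^N$ and margin $6K_0+1$, and then Lemmas 2–4. For $\alpha<\alpha_*(0)-C/A$ this gives, whp, a configuration $\tilde W\in\{2,\dots,L-2\}^N$ with all stabilities at least $5K_0$. Recall that $\alpha_c\le\alpha_*(0)$.

For a solution $W$ and $t\le1/2$, the point $(1-t)\tilde W+tW$ lies in $[1,L-1]^N$ and has stabilities at least $5K_0/2$. Lemma 3 rounds it to a configuration in $\{1,\dots,L-1\}^N$ with stabilities at least $3K_0/2$. For each set of $n$ synapses, Lemma 3 then gives a solution that differs from this configuration by $\pm1$ exactly on that set. The configuration is therefore dense. The case $t=0$ is $\tilde W$ itself.

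Parts (i) and (ii) give $c/A\le\alpha_c-\alpha_U\le C/A$. Since $c\le\alpha_c\le C$, Eq. (2) follows. ∎

### C. Transition point $\alpha_U$ at the optimal threshold

**Corollary 8.** *Fix $f$. For every $L\ge1$ and every $A\in(0,L)$ whose capacity is at least that of $A=L/2$, Eq. (2) holds with constants depending only on $f$. In particular, at an optimal threshold,*

$$
\alpha_U/\alpha_c\le1-c/L .
$$

*Proof.* By Proposition 5 with $a=1/2$, the capacity at $A=L/2$ is at least a constant $c(f)$. We show that the capacity is smaller outside (1) when $a$ is small. The constants in this proof depend only on $f$.

If $A<a$, solutions have $\sum_iW_i\le2aN$. There are at most $e^{CNa\log(1/a)}$ such configurations. Each classifies a pattern correctly with probability at most $\max(f,1-f)$. Thus $\alpha_c\le Ca\log(1/a)$.

If $A>(1-a)L$, solutions have $\|L\mathbf 1-W\|^2\le2aL^2N$. Take $M\le N$. For each label, at least $cM$ patterns have $s^\mu g^\mu\cdot\mathbf 1\le-1$, and the bias helps at most one label. So a solution satisfies

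$$
cML^2\le\sum_\mu\big(g^\mu\cdot(L\mathbf 1-W)\big)^2\le CaL^2N .
$$

This gives $\alpha_c\le Ca$ for small $a$. ∎

## V. Application: a limit on incremental learning

An *incremental learner* produces, for each $n$, a configuration $W^n$ from the first $n$ patterns. It may use randomness, unlimited memory and unlimited computation. The following is a version of the usual overlap gap argument [19].

**Theorem 9.** *There are constants $A_0$ and $c_5$ such that, under (1) and for $A\ge A_0$, every incremental learner whp violates one of the following requirements at some $n\le(\alpha_c-c_5/A)N$:*

- *$W^n$ is a solution for the first $n$ patterns;*
- *$d(W^{n-1},W^n)\le D_0/4$.*

The second requirement is mild: it allows a positive fraction of all synapses to change with each new pattern.

*Proof.* Take $c_5=c(D_0/4)/3$, $n_0=\lfloor(\alpha_c-2c_5/A)N\rfloor$ and $n_1=\lfloor(\alpha_c-c_5/A)N\rfloor$. Suppose that both requirements hold up to $n_1$.

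All $W^n$ with $n_0\le n\le n_1$ solve the first $n_0$ patterns. Since $\sqrt d$ is a metric, the sequence cannot jump over the gap of Theorem 1(i). Hence $v=W^{n_1}-W^{n_0}$ has $\|v\|^2\le D_0N$.

The patterns after $n_0$ are independent of $W^{n_0}$, which lies in $\mathcal W$. For each label, whp at least $cN/A$ of them have $\lambda^\mu(W^{n_0})\le-A$. A change of bias helps at most one label. Therefore

$$
cAN\le\sum_\mu(g^\mu\cdot v)^2\le CD_0N,
$$

which is false for large $A$. ∎

## VI. Conclusions

The ratio $\alpha_U/\alpha_c$ tends to one as the mean weight grows within (1), in agreement with the expectation of [1]. It never equals one, and the convergence has exact order $1/A$. By Proposition 5, discretization lowers the capacity by at most $C/A$. The shattered phase is thus always at least a fixed fraction of that loss.

The result has three limitations. Its constants are not numerically useful, so it does not test the value $0.9$ found in [1], nor the dependence on $f$. It concerns the opening of a gap in the local entropy. The replica calculation locates that gap through a vanishing derivative, and we have not proved that the curve is monotone below $\alpha_U$. Finally, Theorem 9 concerns incremental learners, and says nothing about general polynomial-time algorithms.

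## Appendix A: The continuous relaxation

**Proof of Lemma 1.** (a) Put $R^2=\mathbb Eu^2+b^2$, so that $R\ge A\ge a$. One of the two labels has $sb\le0$. Hence, on $[0,K_{\max}]$, $G$ is comparable to $R^2$ and $G'$ is comparable to $R$. This bounds the ratio in (3). It also gives $(\log G)'\le C/A$, and so the upper bound on the slope.

The choice $u=A(1+a\operatorname{sign}Z)$, $b=0$ gives $\alpha_*\ge c$. For every $\tau>0$,

$$
\mathbb EZu\le\tau A+R\,(\mathbb EZ^2\mathbf 1_{Z>\tau})^{1/2}.
$$

So any nearly optimal pair $(u,b)$ has $R\le CA$. For such a pair $(\log G)'\ge c/A$, which gives the lower bound on the slope.

To restrict the range, replace $u$ by $(1-t)u+tA$ with $t=2/(aA)$. Its values lie in $[2,L-2]$. The numerator in (3) is multiplied by $(1-t)^2$, and $G$ does not increase.

(b,c) We use the convex Gaussian min–max theorem [20]. It states the following. In a convex–concave min–max problem over compact convex sets, replace the bilinear term $p^{\mathsf T}\mathbf GU$, with $\mathbf G$ a standard Gaussian matrix, by $\|p\|\,\gamma\cdot U+\|U\|\,\gamma'\cdot p$, with $\gamma,\gamma'$ independent standard Gaussian vectors. If the new value converges in probability to a constant, so does the original one.

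Write a norm of positive parts as a maximum over $p\ge0$, $\|p\|\le1$, and let $b$ range over a compact interval. The theorem and the law of large numbers give

$$
\min_{U\in\mathcal B,\,b}\frac{\|(K-\lambda(U,b))_+\|}{\sqrt N}\longrightarrow
\inf_{u,b}\Big(\sqrt{\alpha G(K)}-\mathbb EZu\Big)_+ . \tag{A1}
$$

The same formula holds for the smaller box. This proves (b).

For (c), fix $\alpha'\in(\alpha_*(K),\alpha)$. The limit (A1) is positive at load $\alpha'$. By Gaussian concentration and concentration of the label counts, any fixed set of $\alpha'N$ patterns has at least half this residual, except with exponentially small probability. For small $\eta$ we can take a union bound over all ways of deleting $\eta N$ patterns. The restriction to bounded $b$ is harmless, by the remark at the end of Sec. II. ∎

**Solutions lie in $\mathcal W$.** Use the first $\alpha_-N$ patterns, and consider configurations with $R^2:=\|W\|^2/N+b(W)^2>C_0^2A^2$. Let $\ell$ be the linear ramp equal to $1$ below $-1/2$ and to $0$ above $0$. The central limit theorem gives $\mathbb E\ell(\lambda^\mu/R)\ge c$, uniformly over these configurations.

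By symmetrization and contraction [21], the expected supremum of $\sum_\mu[\mathbb E\ell(\lambda^\mu/R)-\ell(\lambda^\mu/R)]$ is at most

$$
C\sqrt N+C\,\mathbb E\sup_W\sum_iY_iW_i/R,
$$

where the $Y_i$ are sub-Gaussian with bounded parameter. We have $\sum_iW_i/R\le N/C_0+o(N)$ and $\|W\|/R\le\sqrt N$. Splitting $Y_i$ at a level $\tau$ bounds the expression by $CN(\tau/C_0+e^{-c\tau^2})+o(N)$. Take $\tau$ and then $C_0$ large. By McDiarmid's inequality, whp each of these configurations has a negative stability. ∎

## Appendix B: Universality and removal of errors

In this Appendix, constants may also depend on $L$, $A$, $K$, $\ell$ and the bound on the bias.

**Proof of Lemma 2.** Condition on the labels and fix $\delta>0$. Make three replacements, each of which changes the value by at most $C\delta N$ whp:

- Replace $\mathcal P$ by a $\delta$-net of size $e^{O(N)}$, for the metric $\|U-V\|/\sqrt N+|b(U)-b(V)|$ on each component.
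- Replace $\ell$ by a function with three bounded derivatives.
- Replace the minimum by a soft minimum at a large fixed inverse temperature.

As a function of one entry $\sqrt Ng_i^\mu$, the result has first derivative $O(N^{-1/2})$ and third derivative $O(N^{-3/2})$. Its variance is $O(N)$ in both models, by the Efron–Stein inequality. Its two means differ by $O(\sqrt N)$, by Lindeberg's replacement method [22]. ∎

**Proof of Lemma 4.** Let $\mathcal E(n)$ be the least number of errors over $S_0$ on the first $n$ patterns. For $1\le j\le N$, put $l=\log(e\alpha_1N/j)$ and $k=\lceil\Lambda jl^2\rceil$, where $\Lambda$ is a large constant. We claim that whp, for all $j$ and all $k<n\le\alpha_1N$,

$$
\mathcal E(n)\le j\quad\Longrightarrow\quad\mathcal E(n-k)\le3j/4. \tag{B1}
$$

Iterating from $j=\lfloor\eta N\rfloor$ removes all errors at the cost of $C\eta\log^2(1/\eta)N$ patterns, which proves the lemma.

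Fix $n$, $j$ and a set $J\subset\{1,\dots,n-k\}$ with $3j/4<|J|\le j$. Condition on the other patterns among the first $n-k$. Let $S\subset S_0$ consist of the configurations with no error on them. We may assume that $S$ is nonempty. We show that, outside an event of probability $2e^{-5jl}$, one of two statements holds:

1. Every $W\in S$ makes more than $j$ errors on the last $k$ patterns.
2. Some $W\in S$ makes at most $3j/4$ errors on $J$.

There are at most $e^{2jl}$ choices of $(n,J)$, so a union bound applies. Taking for $J$ the errors, among the first $n-k$ patterns, of a minimizer of $\mathcal E(n)$ then gives (B1).

Let $\rho=N^{-1/2}\,\mathbb E\max_{W\in S}\varepsilon\cdot W$, where $\varepsilon$ is a vector of independent signs. Let $c_*$ be a small constant.

*Case $\rho\le c_*\sqrt{k/l}$.* Use the ramp $\ell$ of Appendix A. We have $\mathbb E\ell(\lambda^\mu(W))\ge p_0>0$ on $S_0$. By symmetrization and contraction, the maximum over $S$ of $\sum_\mu[\mathbb E\ell(\lambda^\mu)-\ell(\lambda^\mu)]$, summed over the last $k$ patterns, has mean at most

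$$
C\sqrt k\,\Big(1+N^{-1/2}\,\mathbb E\max_SY\cdot W\Big).
$$

Here, given the symmetrizing signs and the labels, the $Y_i$ are independent, centred and sub-Gaussian with bounded parameter.

Symmetrize the $Y_i$ and split them at the level $C\sqrt l$. The bounded parts contribute at most $C\sqrt l\,\rho$ inside the bracket, by contraction. The tails contribute at most $C\sqrt Ne^{-l/2}\le C\sqrt j$. For small $c_*$ and large $\Lambda$, the mean is therefore at most $p_0k/4$. By McDiarmid's inequality, every $W\in S$ makes at least $p_0k/2>j$ errors, except with probability $e^{-ck}\le e^{-5jl}$.

*Case $\rho>c_*\sqrt{k/l}$.* Condition on the labels in $J$. Let $J'$ be the larger label class, $s$ its label, and $\Sigma=s\sum_{\mu\in J'}g^\mu$. Let $\varepsilon_i$ record whether $\Sigma_i$ lies in the upper or lower half of its distribution, with ties broken at random. Then $\mathbb E[\Sigma_i\mid\varepsilon_i]=w\varepsilon_i$, with $w\ge\frac12\mathbb E|\Sigma_i|\ge c\sqrt{j/N}$. Jensen's inequality gives

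$$
\mathbb E\max_S\Sigma\cdot W\ge c\sqrt j\,\rho\ge cj\sqrt{\Lambda l}.
$$

Each input entry changes this maximum by at most $C/\sqrt N$. So it falls below its mean by more than $Cj\sqrt l$ with probability at most $e^{-5jl}$. Otherwise, for large $\Lambda$, the maximizer $W$ has average stability $\bar\lambda\ge K+c\sqrt{\Lambda l}$ on $J'$.

Now condition on $\Sigma$, which determines $W$. The columns $(\xi_i^\mu)_{\mu\in J'}$ are independent, and each is uniform given its sum. Its entries are negatively associated. Treating positive and negative coefficients separately, Hoeffding's lemma shows that $(\lambda^\mu(W)-\bar\lambda)_{\mu\in J'}$ is a sub-Gaussian vector with bounded parameter. A net argument bounds its squared norm by $Cjl$, except with probability $e^{-5jl}$.

Thus $W$ makes at most $Cj/\Lambda\le j/4$ errors on $J'$, and at most $j/2$ on $J\setminus J'$. ∎

## Appendix C: Stabilities near capacity

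We prove Lemma 6. Move $W$ and $W'$ to points $U,U'\in\mathcal B$, keeping their biases. Delete the patterns on which either point has stability below $-1$. At most $3\eta N$ patterns are deleted.

On the remaining patterns, maximize the least stability over $\mathcal B\times\mathbb R$. For small $\eta$, Lemma 1(c) shows that the value $K^*$ of this linear program lies in $[-1,K_0+3]$.

**Duality.** The program has $N+2$ variables and one equality constraint. An optimal basis consists of a set $T$ of patterns and a set $P$ of synapses pinned at $0$ or $L$, with $|T|+|P|=N+1$. Let $U^*$ be the optimal point. Let $p_\mu\ge0$, for $\mu\in T$, be the multipliers, scaled so that $\|p\|^2=N$. Put $q_\mu=s^\mu p_\mu$.

Stationarity gives $\sum_\mu q_\mu=0$. It also gives a number $h_0$ such that $h=\sum_\mu q_\mu g^\mu-h_0\mathbf 1$ vanishes outside $P$. Moreover $h_i\ge0$ where $U_i^*=L$, and $h_i\le0$ where $U_i^*=0$. Therefore, for every $(V,b)\in\mathcal B\times\mathbb R$,

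$$
\sum_{\mu\in T}p_\mu\lambda^\mu(V,b)+\sum_{i\in P}|h_i|\,|V_i-U_i^*|=K^*\sum_{\mu\in T}p_\mu. \tag{C1}
$$

**The basis contains $cN$ patterns.** For a small constant $\delta'$, whp every vector $q$ with at most $\delta'N$ nonzero entries and $\|q\|^2=N$ satisfies

$$
\sum_{i\le N/2}\Big|\sum_\mu q_\mu(g^\mu_{2i}-g^\mu_{2i-1})\Big|\ge cN,\qquad
\Big|\sum_\mu q_\mu\,g^\mu\cdot\mathbf 1\Big|\le CN\sqrt{\delta'\log(1/\delta')}.
$$

The first bound fails with probability $e^{-cN}$ for a fixed $q$, and extends to all $q$ by a net. The second is the Cauchy–Schwarz inequality, applied to the $\delta'N$ largest of the $|g^\mu\cdot\mathbf 1|$.

Suppose that $|T|\le\delta'N$. In (C1) take $V=A\mathbf 1+aA\sum_i\pm(e_{2i}-e_{2i-1})$ with the best signs. The left side is at least $cAN$, while the right side is at most $(K_0+3)\sqrt{\delta'}N$. This is impossible for small $\delta'$. Hence $|T|\ge cN$.

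**The multipliers are not too small.** Whp, for every basis,

$$
\sum_{\mu\in T}\log_+\frac1{p_\mu}+\sum_{i\in P}\log_+\frac1{|h_i|}\le CN. \tag{C2}
$$

To see this, fix $T$ and $P$. The stationarity equations almost surely determine $(q,h_0)$, up to sign, from the columns outside $P$. Given these columns, the $h_i$ with $i\in P$ are independent Gaussians of variance one. So $\mathbb E\prod_{i\in P}\min(1,|h_i|)^{-1/2}\le C^N$.

By rotation invariance, $q$ is distributed, up to sign, as $\sqrt N\,Y/\|Y\|$, where $Y$ is a standard Gaussian vector in $\mathbf 1^\perp\subset\mathbb R^T$. Any $|T|-1$ coordinates of $Y$ have a density at most $\sqrt{|T|}$ times the standard Gaussian one. They thus obey the same moment bound, and two such sets of coordinates cover $T$.

Markov's inequality and the Gaussian tail of $\|Y\|$ now show that (C2) fails with probability at most $e^{-C'N}$, where $C'\to\infty$ as $C\to\infty$. There are at most $2^{M+N}$ bases, so a union bound proves (C2).

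**Proof of (a).** By (C2), at least half of the patterns in $T$ have $p_\mu\ge c$. Add $\sum p_\mu$ to both sides of (C1). For $V=U$ and $V=U'$, all terms on the left become non-negative, and the right side is at most $CN$. By Markov's inequality, at least $|T|/4$ patterns have both stabilities in $[-1,C]$. On returning to $W$ and $W'$, only $O(1)$ stabilities change by more than one.

**Proof of (b).** Put $v=W-W'$. The same two instances of (C1) give

$$
\sum_{\mu\in T}\min(1,p_\mu)\,|g^\mu\cdot v|+\sum_{i\in P}\min(1,|h_i|)\,|v_i|\le CN .
$$

For $0<m\le1$ we have $\log(2+|y|)\le\log(1/m)+1+m|y|$. Together with (C2), this yields

$$
\Pi:=\prod_{\mu\in T}(2+|g^\mu\cdot v|)^{-2}\prod_{i\in P}(2+|v_i|)^{-2}\ge e^{-CN}. \tag{C3}
$$

This condition no longer refers to the linear program, so we can use an unconditioned first moment. Fix $T$, $P$, a set $J$ of $\lceil\delta N\rceil$ patterns, and the norm $\|v\|=\varrho\sqrt N$ with $\varrho\ge r$. For each such $v$, the $g^\mu\cdot v$ are independent Gaussians of variance $\varrho^2$. Thus

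$$
\mathbb E\Big[\Pi\prod_{\mu\in J}\mathbf 1\{|g^\mu\cdot v|\le\epsilon\}\Big]
\le(C/\varrho)^{|T|}(\epsilon/r)^{|J|}\prod_{i\in P}(2+|v_i|)^{-2}.
$$

The sum of the last product over the coordinates in $P$ is at most $C^N$. The other coordinates form an integer point of a ball of radius $\varrho\sqrt N$ in dimension $|T|-1$. There are at most $C^N(2\varrho/r)^{|T|-1}$ such points. The large powers of $\varrho$ cancel, which is why the result is uniform in $A$.

Sum over $T$, $P$, $J$ and the at most $L^2N$ values of $\varrho$. The probability that some $v$ satisfies (C3), with $|g^\mu\cdot v|\le\epsilon$ on $J$, is at most

$$
L^2N\,(C/r)^{N+1}(\epsilon/r)^{\delta N}.
$$

This tends to zero for small $\epsilon=\epsilon(\delta,r,f,a)$. ∎

## Appendix D: The entropic cost of one pattern

### 1. An estimate for the Parisi diffusion

Let $Q>r^2$, $Q+b^2\le C_0^2A^2$ and $\beta\ge1$. Let $m:[0,Q]\to[0,1]$ be a step function equal to $1$ on $[q_*,Q]$, where $q_*=Q-r^2$. Define $\Psi(q,y)$ and $X_q$ by

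$$
\partial_q\Psi+\tfrac12\big(\Psi''+m\Psi'^2\big)=0,\qquad\Psi(Q,y)=-\beta y_-, \tag{D1}
$$

$$
dX_q=m(q)\Psi'(q,X_q)\,dq+dB_q,\qquad X_0=sb. \tag{D2}
$$

Primes denote derivatives in $y$, $B$ is a Brownian motion, and $s$ is a random label.

**Lemma 10.** *Suppose that, for some $p,\epsilon\in(0,1)$,*

$$
\mathbb P(X_Q\le2C_1)\ge p,\qquad\mathbb P(X_Q<\epsilon)\le\delta_0:=\min(p,f,1-f)/8 .
$$

*Then $-\mathbb E\Psi(0,sb)\le C'A$, where $C'$ depends only on $r,p,\epsilon,f,a$.*

*Proof.* Constants in this proof may depend on $r,p,\epsilon$. Write $X_*=X_{q_*}$ and $\chi(q)=\int_q^Qm$.

*Curvature.* We have

$$
\Psi'\ge0,\qquad-1/\chi(q)\le\Psi''\le0. \tag{D3}
$$

Indeed, over an interval of length $t$ on which $m$ is constant, (D1) replaces $\Psi$ by $m^{-1}\log\mathbb Ee^{m\Psi(y+\sqrt tZ)}$, or by the plain average if $m=0$. This preserves monotonicity. It preserves concavity by Prékopa's theorem. Completing the square shows that, if $\Psi+y^2/(2\chi)$ is convex, then the new function plus $y^2/(2(\chi+mt))$ is convex. On the last interval, where $m=1$, the function $\Psi+y^2/(2(Q-q))$ is the logarithm of a Laplace transform, hence convex.

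*The last interval.* Given $X_*=x$, the density of $X_Q$ is proportional to $e^{-(y-x)^2/(2r^2)-\beta y_-}$. So $X_Q$ dominates $x+rZ$. For $x<0$ we also have $\mathbb P(X_Q\ge\epsilon\mid x)\le e^{-|x|\epsilon/r^2}$.

Choose $R$ such that $\mathbb P(X_Q\le2C_1\mid x)\le p/4$ for $x>R$, and $\mathbb P(X_Q<\epsilon\mid x)\ge1/2$ for $x<-R$. Then $\mathbb P(X_*<-R)\le2\delta_0$, and it follows that

$$
\mathbb P(|X_*|\le R\mid s=s_0)\ge p/2\ \text{ for some }s_0,\qquad
\mathbb P(X_*\ge-R\mid s)\ge3/4\ \text{ for both }s. \tag{D4}
$$

Also, $\Psi'(q_*,x)=(\mathbb E[X_Q\mid x]-x)/r^2$ increases with $\beta$. Comparison with $\beta=1$ and $\beta=\infty$ gives

$$
\Psi'(q_*,x)\ge c\ \text{ for }x\le R,\qquad\Psi'(q_*,x)\le C\ \text{ for }x\ge-R. \tag{D5}
$$

*Anti-concentration.* Let $\Gamma^2=\int_0^{q_*}\chi^{-2}$, and let $u=1/(\Gamma\chi)$, a unit vector of $L^2[0,q_*]$. Shift the path $B$ by $t\int u$. The derivative $J_q=\partial_tX_q$ is non-negative and solves $\dot J=m\Psi''J+u$. By (D3) and $\dot\chi=-m$,

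$$
\frac d{dq}\frac J\chi\ge\frac u\chi,\qquad\text{so}\qquad J_{q_*}\ge r^2\Gamma .
$$

Thus $X_*$ increases at rate at least $r^2\Gamma$ in the standard Gaussian variable $\int u\,dB$, when the rest of the path is fixed. Hence $\mathbb P(|X_*|\le R\mid s)\le R/(r^2\Gamma)$. By (D4), $\Gamma\le C$.

*The force.* Given the label, $F_q=\Psi'(q,X_q)$ is a bounded non-negative martingale with $dF=\Psi''dB$. By (D3), $F_{q_*}$ has variance at most $\Gamma^2$. By (D4) and (D5), it is at most $C$ with probability at least $3/4$. Chebyshev's inequality bounds its mean, so

$$
\mathbb EF_q^2\le C\qquad(q\le q_*). \tag{D6}
$$

Now take $s=s_0$. On the event $|X_*|\le R$ we have $F_{q_*}\ge c$. By optional stopping, $F$ drops to a level $\delta$ and then ends above $c$ with probability at most $\delta/c$. So, for a small constant $\delta$, there is a path with $|X_*|\le R$, $\inf F\ge\delta$ and $|B_{q_*}|\le C\sqrt Q$. Integrating (D2) along this path gives

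$$
\int_0^{q_*}m\le\frac{R+|b|+C\sqrt Q}\delta\le CA. \tag{D7}
$$

*The cost.* Itô's formula gives

$$
-\mathbb E\Psi(0,sb)=-\mathbb E\Psi(q_*,X_*)+\frac12\int_0^{q_*}m\,\mathbb EF_q^2\,dq .
$$

The integral is at most $CA$, by (D6) and (D7). By concavity and monotonicity, $-\Psi(q_*,x)\le\log2+\Psi'(q_*,x)\,x_-$. Since $X_*\ge sb+B_{q_*}$, the Cauchy–Schwarz inequality and (D6) bound the first term by $CA$ as well. ∎

### 2. Reduction to cascades

We work in the Gaussian model. Split $\mathcal W$ into polynomially many classes, according to the values of $b=b(W)$ and $Q=\|W\|^2/N$. Fix one class for each $N$. Add to $-\beta E_\Delta$ the perturbation

$$
N^{1/3}\sum_{k\ge1}2^{-k}x_kH_k(W),\qquad x_k\in[1,2],
$$

where the $H_k$ are independent Gaussian processes with covariance $(W\cdot W'/QN)^k$. Its supremum over the class is $o(N)$, in mean and whp.

Let $\mathcal Z_x(M)$ be the perturbed partition function of the class with $M$ patterns. Its logarithm has variance $O(N)$, by Gaussian concentration in the variables $s^\mu g^\mu$ and $H_k$, and bounded differences in the labels. Let $\phi(M)$ be $N^{-1}\mathbb E\log\mathcal Z_x(M)$, averaged over uniform $x$.

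We use the following facts from Panchenko's theory [23, Secs. 1.3, 2.3, 2.4 and 3.2]. Their proofs need only that the configurations lie on a sphere, and the variance bound just stated.

1. The errors in the Ghirlanda–Guerra identities tend to zero on average over $x$.
2. A limiting overlap array that satisfies these identities is non-negative and ultrametric. It is determined by the law $\zeta$ of one overlap. It is the limit of the arrays of Ruelle cascades whose finitely supported overlap laws tend to $\zeta$.
3. Let $Y(W)=s(g\cdot W+b)$ be the stability of a fresh pattern. For bounded continuous $\ell$, the quantities
$$
-\mathbb E\log\langle e^{-\beta Y_-}\rangle,\qquad
\mathbb E\,\frac{\langle\ell(Y)e^{-\beta Y_-}\rangle}{\langle e^{-\beta Y_-}\rangle} \tag{D8}
$$
are continuous in $b$, in $Q$ and in the law of the overlap array. This follows by truncation and polynomial approximation.
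4. For a cascade with overlap distribution function $m$ and self-overlap $Q$, the quantities (D8) equal $-\mathbb E\Psi(0,sb)$ and $\mathbb E\ell(X_Q)$.

The first identity in fact 4 is the recursion formula for cascades. The second follows by adding $t\ell$ to the terminal condition and differentiating at $t=0$. The resulting tilted Gaussian steps are the transition laws of (D2); see also [24].

### 3. Proof of Proposition 7

**Properties at positive entropy.** Fix $\alpha>\alpha_-$. Suppose that $\lfloor\alpha N\rfloor\le M\le\alpha_1N$ and $\phi(M)\ge\phi_0$. Then $\mathcal Z_x(M)\ge e^{\phi_0N/2}$ whp, for each $x$. This has three consequences.

First, choose $r=r(\phi_0)<a/2$ so that a ball of squared radius $3r^2N$ contains at most $e^{\phi_0N/4}$ integer points. Two Gibbs samples are then whp at squared distance greater than $3r^2N$. Their overlap $W\cdot W'/N$ is less than $Q-3r^2/2$.

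Second, for any $\eta>0$ and all $\beta\ge2\log(L+1)/\eta$, a Gibbs sample whp has energy at most $\eta N$. By Lemma 6(a), a fraction at least $2p:=c_1/\alpha_1$ of its stabilities are at most $C_1$.

Third, for every $\delta\in(0,1)$ there is an $\epsilon>0$, depending only on $\delta,\phi_0,f,a$, such that for large $\beta$

$$
\text{a Gibbs sample whp has at most }\delta M\text{ stabilities below }\epsilon. \tag{D9}
$$

To prove (D9), suppose that a sample has $\delta M/2$ stabilities in $[-\epsilon,\epsilon]$ with non-vanishing probability. By Jensen's inequality, $\lceil4/\delta\rceil$ samples all have this property with non-vanishing probability. By inclusion–exclusion, two of them share at least $\delta^2M/18$ such patterns. Since the samples are far apart, this contradicts Lemma 6(b) for small $\epsilon$. The stabilities below $-\epsilon$ number at most $\eta N/\epsilon$, which is less than $\delta M/2$ for small $\eta$.

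**The entropy cannot fall quickly.** Take $\epsilon$ from (D9) with $\delta=\delta_0/2$. Let $C'$ be the constant of Lemma 10 for $r$, $p$ and $\epsilon/2$. Choose $\kappa<\min(a,\phi_0/(2C'))$, small enough that $\alpha_c-\kappa/A\ge\alpha_-$. For $\alpha$ as in Proposition 7, put $\alpha'=\alpha+\kappa/A\le\alpha_1$. We claim that, for large $\beta$ and $N$,

$$
\phi(\lfloor\alpha N\rfloor)\ge2\phi_0\quad\Longrightarrow\quad\phi(\lfloor\alpha'N\rfloor)\ge\phi_0. \tag{D10}
$$

Suppose that this fails along a subsequence. The increments

$$
\Delta(M,x)=\mathbb E\log\mathcal Z_x(M)-\mathbb E\log\mathcal Z_x(M+1)
$$

lie in $[0,\beta C_0A]$, by Jensen's inequality. Sum them until $\phi$ reaches $\phi_0$. This gives an intermediate $M$ with $\phi(M+1)\ge\phi_0$ and $\mathbb E_x\Delta(M,x)\ge\phi_0A/\kappa-o(1)$.

The set of $x$ with $\Delta(M,x)\ge\phi_0A/(2\kappa)$ has measure bounded away from zero. By fact 1, we can choose $x$ in this set, for each $N$, so that the identities hold in the limit. Pass to a subsequence on which $Q$, $b$ and the overlap array converge. The limiting law $\zeta$ is supported in $[0,Q-r^2]$.

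The first quantity in (D8) is $\Delta(M,x)$. By exchangeability of the patterns, the second is the mean of $\ell$ under the average empirical law of the stabilities with $M+1$ patterns. Approximate $\zeta$ by finitely supported laws on $[0,Q-r^2]$. By facts 2–4 and the properties above, the approximating cascades eventually satisfy

$$
\mathbb P(X_Q\le2C_1)\ge p,\qquad\mathbb P(X_Q<\epsilon/2)\le\delta_0 .
$$

Lemma 10 gives $\phi_0A/(2\kappa)\le C'A$, a contradiction. This proves (D10).

**Conclusion.** We have $\alpha'>\alpha_c$. Choose $\delta$ so small that Lemma 4, with $S_0=\mathcal W$, removes $2\delta\alpha_1N$ misclassifications at a cost in load smaller than $\alpha'-\alpha_c$. Take $\beta$ large enough for (D10), and for (D9) with this $\delta$.

Suppose that some class has $\phi(\lfloor\alpha N\rfloor)\ge2\phi_0$ for infinitely many $N$. By (D10) and (D9), at load $\alpha'$ some element of $\mathcal W$ whp has at most $\delta\alpha_1N$ stabilities below a fixed positive level. Apply Lemma 2 to the ramp that equals $1$ below zero and $0$ above that level. With binary inputs, some element of $\mathcal W$ then whp misclassifies at most $2\delta\alpha_1N$ patterns. Lemma 4 produces solutions whp at a load above $\alpha_c$, which is impossible.

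So every class eventually has $\phi(\lfloor\alpha N\rfloor)<2\phi_0$. Remove the perturbation, use the exponential concentration of the log-partition function of each class, and sum over the classes. This gives $\mathcal Z\le e^{3\phi_0N}$ whp. ∎
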